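\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\rr}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fg}{\mathfrak g}
\newcommand{\pf}{\noindent{\bf Proof}\\}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{The depth of excitation conditions for uniform observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how far the observability conditions of Hamel, Hua and Samson can be improved. It concerns Linear Time-Varying (LTV) systems with smooth coefficients and bounded derivatives, a state matrix ranging over a given linear space, and an arbitrary output matrix. A condition has depth $r$ if it only involves iterated integrals of order at most $r$, over a sliding window, of functions of the coefficients and their derivatives. Persistent excitation conditions have depth one. We compute the least depth of a necessary and sufficient condition of uniform observability. It is $2\nu-1$ when the traceless parts of the state matrices are jointly nilpotent of index $\nu$, or are the multiples of one matrix with real eigenvalues and minimal polynomial of degree $\nu$. For every other linear space no finite depth suffices. We also show that, for unrestricted state matrices, every valid persistent excitation condition on a continuous positive semidefinite function of the coefficients and their derivatives implies the known determinant condition. Finally, the LTV model of position estimation from interrupted range measurements has depth exactly three when the source points lie in a hyperplane.
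\end{abstract}

\section{Introduction}
Hamel, Hua and Samson \cite{HHS} pointed out that persistent excitation of the observability matrix does not imply uniform observability, contrary to Lemma 2.4 in \cite{HS}. They gave two valid replacements: a determinant condition {\bf C1} taken from \cite{MES}, and a condition {\bf C2} for constant state matrices with real eigenvalues. Position estimation from range measurements required a separate proof. The closest later work is that of Berkane \cite{Ber}, who obtains necessary and sufficient excitation conditions for constant dynamics with real eigenvalues and for a class of cascades. The question studied here is which classes of systems can have such a condition at all. We know of no earlier lower bound that applies to all conditions of this kind.

Section \ref{conditions} defines the depth of a condition and states the results for general LTV systems, followed by an example. The depth is computed in Section \ref{proofdepth}. The lower bounds come from pairs of periodic systems, one uniformly observable and the other unobservable, that iterated integrals cannot separate. Optimality of {\bf C1}, and of its counterpart for structured state matrices, is proved in Section \ref{proofweak}. Section \ref{range} returns to the range measurements of \cite{HHS}.

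\section{Conditions for uniform observability and their depth}\label{conditions}
Inputs play no role in observability, so we consider
\begin{equation}\label{sys}
\dot X=A(t)X,\qquad Y=C(t)X,\qquad X\in\rr^n,\ Y\in\rr^m,\ t\ge0 .
\end{equation}
Throughout, $A$ and $C$ are $C^\infty$, and they and each of their derivatives are bounded. For a set $\cA$ of $n\times n$ matrices, $\cS(\cA)$ is the class of such pairs $(A,C)$ with $A(t)\in\cA$ for all $t$. The number $m\ge1$ of outputs is fixed, and $C$ is otherwise free. The transition matrix is denoted by $\Phi$.

\begin{definition}[uniform observability]
The pair $(A,C)$ is uniformly observable (u.o.) if, for some $\delta,\mu>0$ and all $t\ge0$,
\[
W(t,t+\delta):=\frac1\delta\int_t^{t+\delta}\Phi^\top(s,t)C^\top(s)C(s)\Phi(s,t)\,ds\ \ge\ \mu I .
\]
\end{definition}
A positive semidefinite matrix-valued function is {\em persistently exciting} (p.e.) if its averages over the windows $[t,t+\delta]$ satisfy the same inequality. Let $N_0:=C$, $N_{k+1}:=N_kA+\dot N_k$, and let $M_K$ be the stack of $N_0,\dots,N_K$. Condition {\bf C1} asks that $\det(M_K^\top M_K)$ be p.e. Condition {\bf C2} asks that $A$ be constant with real eigenvalues and that $M_K^\top M_K$ be p.e. (In \cite{HHS} a selection of rows may be used, which only makes these requirements stronger.)

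Let $j^K(t)$ be the list of the derivatives of $A$ and $C$ of orders $0,\dots,K$ at time $t$. Let $\mathcal F$ be the space of locally bounded Borel real functions of $j^K$, with $K$ arbitrary. We write $F(t)$ for $F(j^K(t))$. The {\em signature} $\sigma_r(t,t+\delta)$ is the family of all the numbers
\[
\int_{t\le s_1\le\dots\le s_k\le t+\delta}F_1(s_1)\cdots F_k(s_k)\,ds_1\cdots ds_k,\qquad 0\le k\le r,\quad F_i\in\mathcal F ,
\]
with the value $1$ for $k=0$. Taking $k=1$ and $F_1=1$ shows that it determines $\delta$.

\begin{definition}[depth]
A condition of depth $r\ge1$ is a statement of the form
\begin{equation}\label{cond}
\exists\,\delta,\mu>0,\ \forall t\ge0:\quad \Psi\big(\sigma_r(t,t+\delta)\big)\ge\mu ,
\end{equation}
with $\Psi$ an arbitrary real function. It is exact on a class if it holds for the u.o.\ pairs of this class and for no other pair of the class. The depth of the class is the least depth of an exact condition, and is infinite if there is none.
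\end{definition}
The excitation requirements in {\bf C1}, in {\bf C2}, in Lemma 4.2 of \cite{HS} and in \cite[Cor.~13]{Ber} all have depth one.

We call two periodic pairs $S_0,S_1$ {\em $r$-twins} if
\begin{itemize}
\item $S_0$ has a nonzero solution with identically zero output, and $S_1$ is u.o.;
\item the signature $\sigma_r$ of every window of $S_0$ is also the signature of a window of $S_1$.
\end{itemize}
Any condition \eqref{cond} satisfied by $S_1$ is then satisfied by $S_0$, with the same $\delta$ and $\mu$. Hence a class containing $r$-twins has depth larger than $r$.

\begin{theorem}\label{depth}
{\bf (depth of a linear space of state matrices)}\\
Let $\cA$ be a linear space and $\cA_0:=\{A-\frac1n({\rm tr}A)I:A\in\cA\}$. The depth of $\cS(\cA)$ is $2\nu-1$ in each of the following cases.

{\bf D1}: For some integer $\nu\geq1$, all products of $\nu$ elements of $\cA_0$ vanish, and $\nu$ is the least such integer.

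{\bf D2}: $\cA_0=\rr B$, where $B\ne0$ has real eigenvalues and a minimal polynomial of degree $\nu$.

In every other case the depth is infinite. For each $r\geq 1$ smaller than the depth, $\cS(\cA)$ contains $r$-twins.
\end{theorem}
For instance, strictly upper triangular matrices have depth $2n-1$. This is the order of the iterated integrals in their Gramian, so that no differentiation or nonlinear processing of the coefficients can save a single integration. Diagonal matrices have depth $3$ if $n=2$ and infinite depth if $n\ge3$. Skew-symmetric matrices, which describe body-frame kinematics, have infinite depth for $n\geq2$.

\begin{proposition}\label{constant}
{\bf (constant state matrix)}\\
The depth of $\cS(\{A\})$ is one if all eigenvalues of $A$ are real. Otherwise this class contains $r$-twins for every $r$.
\end{proposition}
The first assertion is due to Berkane \cite[Cor.~13]{Ber}: for real eigenvalues, the pair is u.o.\ if and only if $\sum_{k<n}(CA^k)^\top CA^k$ is p.e. The second one shows that, without the spectral assumption of {\bf C2}, no condition of finite depth is exact.

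When no exact p.e.\ condition exists, one can still look for the weakest sufficient one. For a linear space $\cA$, let $G$ be the group generated by the matrices $e^A$, $A\in\cA$. It is the connected Lie group whose Lie algebra $\fg$ is generated by $\cA$, and it contains all transition matrices of $\cS(\cA)$ \cite{JS}. For fixed $K$ and $x\ne0$, define the continuous function of $j^K$
\[
m_x:=\inf_{R\in G}\frac{|M_KRx|^2}{|Rx|^2}.
\]

\begin{theorem}\label{weak}
{\bf (weakest sufficient excitation condition)}\\
Let $\cA$ be a linear space and $K\ge0$. Consider on $\cS(\cA)$ the condition

{\bf C$^*$}: for each $x\ne0$, the function $m_x$ is p.e.

\noindent This condition implies uniform observability. Conversely, let $F$ be a continuous function of $j^K$ whose values are positive semidefinite matrices of any fixed size. If persistent excitation of $F$ implies uniform observability on $\cS(\cA)$, then it implies {\bf C$^*$}.

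When $\cA$ consists of all matrices, of all skew-symmetric matrices, or of all strictly upper triangular matrices, {\bf C$^*$} is equivalent to {\bf C1} with the same $K$.
\end{theorem}

{\bf Important remark}: The simplest obstruction already occurs for $\dot X_1=a(t)X_2$, $\dot X_2=0$, $Y=c(t)X_1$. Let $p_\pm$ be a smooth pulse of $a$ with integral $\pm1$, during which $c=0$. Let $b$ be a smooth pulse of $c$, during which $a=0$. Compare the two successions
\begin{equation}\label{palin}
p_+\,p_-\,b\,b\,p_-\,p_+\qquad\mbox{and}\qquad p_+\,b\,p_-\,p_-\,b\,p_+ .
\end{equation}
The state $(0,1)^\top$ is invisible in the first one, whereas the second one is observable. Yet they have the same signature $\sigma_2$, being palindromes with the same letters (see Section \ref{twins}).

All our twins are made of pulses of this kind, so they are smooth but not analytic. The lower bounds do not concern classes restricted to analytic coefficients. Nor do they concern tests that solve a general differential equation along the trajectory, as the calculation of the Gramian does.

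\section{Proof of Theorem \ref{depth} and Proposition \ref{constant}}\label{proofdepth}
Adding a bounded scalar multiple of $I$ to $A(t)$ multiplies $\Phi(s,t)$ by a scalar that is bounded, and bounded away from zero, on windows of fixed length. This does not affect uniform observability. Conditions pass from $\cA_0$ to $\cA$ through the linear map $\cA\to\cA_0$, and twins do so through a linear right inverse of this map. In the proof of the theorem we may thus assume that $\cA=\cA_0$.

\subsection{Exact conditions of depth $2\nu-1$}
In case {\bf D1} the Peano--Baker series of $\Phi(s,t)$ stops at order $\nu-1$. A product of iterated integrals of orders $i$ and $k$ over the same interval is a sum of iterated integrals of order $i+k$. The entries of $\delta W$ are therefore sums of iterated integrals of order at most $2\nu-1$, and we take $\Psi=\lambda_{\min}(W)$.

In case {\bf D2}, write $A(s)=a(s)B$ and $\theta(s)=\int_t^sa$, so that $\Phi(s,t)=e^{\theta(s)B}$. Let $\mathcal E$ be the $\nu$-dimensional space of real solutions of $\pi_B(d/d\theta)f=0$, with $\pi_B$ the minimal polynomial of $B$. It contains all functions $c^\top e^{\theta B}x$. Since $\pi_B$ has real roots, Rolle's theorem shows that a nonzero $f\in\mathcal E$ has at most $\nu-1$ real zeros, counted with multiplicity.

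For each integer $\ell\geq 1$ there are $\kappa_\ell>0$ and a locally bounded Borel map $f\mapsto Q_{\ell,f}$, from $\mathcal E$ to the polynomials of degree at most $2\nu-2$, such that
\begin{equation}\label{compare}
\kappa_\ell^{-1}f^2\le Q_{\ell,f}\le\kappa_\ell f^2\quad\mbox{on }[-\ell,\ell].
\end{equation}
Indeed, take $f_0$ in the unit sphere of $\mathcal E$. Surround $[-\ell,\ell]$ by a thin complex rectangle, symmetric about the real axis, such that $f_0$ has only real zeros inside it and none on its boundary. For $f$ close to $f_0$, let $P_f$ be the monic polynomial whose roots are the zeros of $f$ in the rectangle. It is real, continuous in $f$, and of degree at most $\nu-1$ by Rouch\'e's theorem. The function $f/P_f$ is holomorphic and has no zero in the rectangle. Its modulus has uniform positive upper and lower bounds on the boundary, hence inside. Set $Q_{\ell,f}=P_f^2$. A finite cover of the sphere and extension by homogeneity give \eqref{compare}.

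Let $c_i^\top(s)$ be the rows of $C(s)$ and $f_{i,s,x}(\theta):=c_i^\top(s)e^{\theta B}x$. With $\ell:=1+\lfloor\int_t^{t+\delta}|a|\rfloor$, define
\[
\Psi:=\inf_{|x|=1}\ \frac1\delta\sum_i\int_t^{t+\delta}Q_{\ell,f_{i,s,x}}(\theta(s))\,ds .
\]
As $\theta(s)^k/k!$ is an iterated integral of order $k$, this is a function of $\sigma_{2\nu-1}$. By \eqref{compare} it is within a factor $\kappa_\ell$ of $\lambda_{\min}(W)$. For a given system and a given $\delta$, only finitely many values of $\ell$ occur. The condition is therefore exact.

\subsection{A criterion for the existence of twins}\label{twins}
Fix $r$ and write $\sigma=\sigma_r$. The order-$k$ part of a signature is a $k$-linear form on $\mathcal F$. Signatures thus belong to the algebra of such forms, with the tensor product truncated above order $r$. Let $J_k$ be the ideal of elements with no part of order less than $k$. Then $J_iJ_k\subset J_{i+k}$ and $J_{r+1}=0$. The group $1+J_1$ is nilpotent of class at most $r$, and $\exp:J_1\to1+J_1$ is a bijection. We use the following part of Mal'cev's correspondence \cite[Ch.~6]{Seg}.

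\medskip\noindent{\bf (M)} If $\Sigma\subset1+J_1$ and $\fh$ is the Lie algebra over $\mathbb Q$ generated by $\log\Sigma$, then $\exp\fh$ is a group. Each of its elements has a positive power in the group generated by $\Sigma$.\medskip

A {\em segment} is a smooth pair $(A,C)$ of the type under study, defined on a compact interval and equal near both ends to a fixed pair $(A_*,0)$. Unless otherwise stated $A_*=0$ and only the first row of $C$ is used. We write $vw$ for $v$ followed by $w$. Splitting the domain of integration gives Chen's identity \cite{Chen}
\[
\sigma(vw)=\sigma(v)\sigma(w),
\]
which also holds for pieces of segments. When $r=2$ one has $e^Ue^Ve^U=e^{2U+V}$ for $U,V\in J_1$, which proves the assertion made about \eqref{palin}.

A segment is {\em observable} if only the zero solution has zero output on it. Given $x\ne0$, a segment is {\em blind} if the solution starting at $x$ has zero output and ends in $\rr x$. A concatenation of blind segments is blind.

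\begin{lemma}\label{periodic}
If $w$ is blind, $w'$ is observable and $\sigma(w)=\sigma(w')$, then the periodic pairs $S_0=www\cdots$ and $S_1=(www')(www')\cdots$ are $r$-twins.
\end{lemma}
\pf
The solution of $S_0$ starting at $x$ has zero output. The pair $S_1$ is u.o.\ because it is periodic and contains an observable segment. The blocks $w$ and $w'$ have the same duration. Number the blocks from $0$, and consider a window of $S_0$ that begins in block $i$ and ends in block $i+k$. Translate it so that it begins in block $1$ if $k\equiv2\pmod3$, and in block $0$ otherwise. In $S_1$, both end blocks of the translated window are copies of $w$. Chen's identity gives the equality of the two signatures. \eop

Let $H$ be the group generated by the signatures of the blind segments, and $\fh$ the Lie algebra over $\mathbb Q$ generated by their logarithms.

\begin{lemma}\label{criterion}
Assume that there is a blind segment $b_*$ whose zero-output solutions all start in $\rr x$. If some segment $g$ is not blind and $\sigma(g)\in\exp\fh$, then $r$-twins exist.
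\end{lemma}
\pf
We first recall the argument of Mal'cev and Neumann--Taylor \cite{NT} showing that $H=\Sigma^{-1}\Sigma$, with $\Sigma$ the semigroup of signatures of blind segments. For $s,t\in\Sigma$ set
\[
U_0=s,\quad V_0=t,\quad U_{k+1}=U_kV_k,\quad V_{k+1}=V_kU_k .
\]
Since $U_{k+1}-V_{k+1}=[U_k-V_k,V_k-1]$, we have $U_k-V_k\in J_{k+1}$, and so $U_r=V_r$. These two words end with different letters. Hence $s's=t't$, that is $st^{-1}=s'^{-1}t'$, for some $s',t'\in\Sigma$. It follows that $\Sigma^{-1}\Sigma$ is a group, and this group is $H$.

The segment $b_*gb_*$ is observable, since a nonzero solution with zero output would lie in $\rr x$ at both ends of $g$ and make $g$ blind. By {\bf (M)}, $\sigma(b_*gb_*)^N=\sigma(w_1)^{-1}\sigma(w)$ for some $N\ge1$ and some blind segments $w_1,w$. Apply Lemma \ref{periodic} with $w':=w_1(b_*gb_*)^N$. \eop

Let $\chi\geq0$ be a smooth bump function with integral one. The {\em pulse} $p_A$ is the segment $(\chi A,0)$, whose transition matrix is $e^A$. The {\em probe} $b_c$ is the segment $(0,\chi c^\top)$. For a linear space $\cA$, the segment $b_*$ is obtained by concatenating the probes of a basis of $x^\perp$. If $\gamma$ is a segment with $C=0$ and duration $T$, its {\em reverse} $\bar\gamma$ has state matrix $-A(T-s)$ and the inverse transition matrix. Given $c$ and a family $\gamma(\theta)$ of such segments, we set
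\begin{equation}\label{loops}
L_0(\theta):=\gamma(\theta)\bar\gamma(\theta),\qquad L(\theta):=\gamma(\theta)\,b_c\,\bar\gamma(\theta).
\end{equation}
Both have the identity as transition matrix, and $L_0(\theta)$ is blind. The segment $L(\theta)$ is blind exactly when $f(\theta):=c^\top\Phi_{\gamma(\theta)}x$ vanishes.

\subsection{The lower bound in cases D1 and D2}
There is nothing to prove if $\nu=1$. Let $d:=\nu-1\ge1$ and $r:=2d$. The idea comes from Gaussian quadrature, in which $d$ nodes reproduce the moments up to degree $2d-1$ of a measure with a larger support. The proof of the next lemma extends this to noncommuting signatures. Its induction is in the spirit of the arguments showing that certain subsemigroups of nilpotent groups are groups \cite{Sha}.

\begin{lemma}\label{gauss}
Assume that, for some $A_1,\dots,A_l\in\cA$ and some vectors $x,c$, the function $f(\theta)=c^\top e^{\theta A_l}\cdots e^{\theta A_1}x$ vanishes at $\theta=2,4,\dots,2d$ but not at $\theta=1$. Then $\cS(\cA)$ contains $2d$-twins.
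\end{lemma}
\pf
Use \eqref{loops} with $\gamma(\theta):=p_{A_1}^\theta\cdots p_{A_l}^\theta$ for integers $1\le\theta\le2d+1$. The set $\mathcal B$ formed by all the $L_0(\theta)$ and by $L(2),L(4),\dots,L(2d)$ consists of blind segments. Let $\fk\subset\fh$ be the Lie algebra over $\mathbb Q$ generated by the elements $Z_w:=\log\sigma(w)$, $w\in\mathcal B$. By nilpotency it has finite dimension. Until the end of this proof all vector spaces are over $\mathbb Q$.

{\em Step 1: decomposition of the signatures.} We have $\sigma(L(\theta))=e^{\beta(\theta)}\sigma(L_0(\theta))$ with
\[
\beta(\theta):=\sigma(\gamma(\theta))\,\log\sigma(b_c)\,\sigma(\gamma(\theta))^{-1},\qquad
\sigma(\gamma(\theta))=\prod_i\exp\big(\theta\log\sigma(p_{A_i})\big).
\]
Thus $\beta$ is a polynomial in $\theta$ whose coefficient of $\theta^k$ lies in $J_{k+1}$. Its degree is at most $2d-1$. Division by $q(\theta):=\prod_{i=1}^d(\theta-2i)$ gives
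\[
\beta=\rho+q\tau,\qquad \deg\rho<d,\quad\deg\tau<d ,
\]
and the coefficients of $\tau$ lie in $J_{d+1}$. By {\bf (M)}, $\rho(2i)=\beta(2i)\in\fk$. By interpolation, $\rho(\theta)\in\fk$ for every integer $\theta$.

Let $E_0$ be the smallest space that contains the coefficients of $\tau$ and satisfies $[\fk,E_0]\subset E_0$. Set $E_{k+1}:=[\fk,E_k]$. These spaces have finite dimension and decrease, and $E_k\subset J_{d+1+k}$, so that $E_d=0$. A product with two factors in $J_{d+1}$ vanishes. Therefore $e^{\rho+q\tau}$ equals its first-order expansion in $q\tau$, and
\[
\sigma(L(\theta))=(1+\varepsilon)h,\qquad \varepsilon:=\sum_{k\ge0}\frac{{\rm ad}_\rho^k(q\tau)}{(k+1)!}\in E_0,\qquad h:=e^\rho\sigma(L_0(\theta))\in\exp\fk .
\]
Note that $\varepsilon\equiv q(\theta)\tau(\theta)$ modulo $E_1$. For $w\in\mathcal B$ we take $\varepsilon(w)=0$ and $h(w)=\sigma(w)$. Extend $\varepsilon$ and $h$ to all words in the letters $L(\theta),L_0(\theta)$ by
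\begin{equation}\label{product}
\varepsilon(vv')=\varepsilon(v)+h(v)\varepsilon(v')h(v)^{-1},\qquad h(vv')=h(v)h(v').
\end{equation}
Then $\sigma(v)=(1+\varepsilon(v))h(v)$ for every word $v$.

{\em Step 2: the terms $\varepsilon$ can be cancelled.} Let $D_k$ be the set of classes in $E_k/E_{k+1}$ of those $\varepsilon(v)$ that lie in $E_k$. It contains $0$, and it is stable under addition by \eqref{product}. We claim that it spans $E_k/E_{k+1}$ {\em positively}, that is, with nonnegative rational coefficients. This implies that $D_k$ is a group: for $e\in D_k$ some multiple $-Ne$ with $N\ge1$ is then in $D_k$, and so is $-e=-Ne+(N-1)e$.

For $k=0$, the classes of the vectors $q(2i+1)\tau(2i+1)$, $0\le i\le d$, belong to $D_0$ and span $E_0/E_1$. The $d$-th finite difference of $\tau$ is zero, and the signs of the numbers $q(2i+1)$ alternate. Hence
\[
\sum_{i=0}^d\frac{\binom di}{|q(2i+1)|}\;q(2i+1)\,\tau(2i+1)=0 .
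\]
All the weights in this relation are positive, which proves the claim for $k=0$.

Assume the claim for $k$. The Jacobi identity gives $[[\fk,\fk],E_k]\subset E_{k+2}$. Thus $E_{k+1}/E_{k+2}$ has a basis $z_1,z_2,\dots$ made of classes of brackets $[Z_w,\varepsilon(v)]$, with $w\in\mathcal B$ and $\varepsilon(v)\in E_k$. For such $w$ and $v$, choose $v'$ with $\varepsilon(v')\equiv-\varepsilon(v)$ modulo $E_{k+1}$, which is possible since $D_k$ is a group. By \eqref{product}, for all $N\geq1$,
\[
\varepsilon(v'w^Nv)\equiv\varepsilon(v')+\varepsilon(v)+[\log h(v'),\varepsilon(v)]+N[Z_w,\varepsilon(v)]\pmod{E_{k+2}} ,
\]
and this element lies in $E_{k+1}$. Exchanging $v$ and $v'$ changes the sign of the coefficient of $N$ modulo $E_{k+2}$. So $D_{k+1}$ contains vectors $y_i^\pm\pm Nz_i$ for all $N$, with $y_i^\pm$ independent of $N$. For large $N$ these vectors span positively. The claim follows.

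{\em Step 3: conclusion.} Start from $g_0:=L(1)$. If $\varepsilon(g_k)\in E_k$, Step 2 provides a word $v$ such that $g_{k+1}:=g_kv$ satisfies $\varepsilon(g_{k+1})\in E_{k+1}$. Then $\varepsilon(g_d)=0$, so that $\sigma(g_d)\in\exp\fh$. The segment $g_d$ begins with $L(1)$ and is therefore not blind. Lemma \ref{criterion} applies. \eop

It remains to check the assumption of this lemma. In case {\bf D2}, take $l=1$, $A_1=B$, and a vector $x$ whose cyclic subspace has dimension $\nu$. The functions $c^\top e^{\theta B}x$ then fill $\mathcal E$. A nonzero one vanishes at the $\nu-1$ prescribed points, and it has no other real zero.

In case {\bf D1}, choose $B_1,\dots,B_d\in\cA$ and $x$ with $B_d\cdots B_1x\ne0$. Let $V_k$ be the span of the images of $x$ by all products of at least $k$ elements of $\cA$. Then $V_{d+1}=0$. Moreover $B_k\cdots B_1x\notin V_{k+1}$ for $0\le k\le d$, as one sees by applying $B_d\cdots B_{k+1}$. Write
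\[
e^{\theta s_dB_d}\cdots e^{\theta s_1B_1}x=\sum_{k=0}^d\theta^k\xi_k(s),\qquad\xi_k(s)\in V_k .
\]
The coefficient of $s_1\cdots s_k$ in the polynomial $\xi_k(s)$ is $B_k\cdots B_1x$. For $s$ outside a proper algebraic set we thus have $\xi_k(s)\notin V_{k+1}$ for every $k$, so that $\xi_0(s),\dots,\xi_d(s)$ are independent. Take $A_i:=s_iB_i$ and choose $c$ such that $f=q$.

\subsection{The cases of infinite depth}
Let $r$ be arbitrary, and assume that neither {\bf D1} nor {\bf D2} holds. Three cases are possible.

\medskip\noindent{\em Case 1: some $A\in\cA$ has an eigenvalue $\alpha+i\omega$ with $\omega>0$.}
We only use segments whose state matrix is constant and equal to $A_*:=A$, so that this case also proves the second assertion of Proposition \ref{constant}. Let $x$ be the real part of a corresponding eigenvector. Then $e^{\pi A/\omega}x\in\rr x$, whereas $e^{\pi A/(2\omega)}x\notin\rr x$.

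Let $b_*$ have duration $\pi/\omega$ and output matrix $c^\top(s)e^{-sA}$, where $c$ is smooth, vanishes near both ends, and has values that span $x^\perp$. This segment is as required in Lemma \ref{criterion}. Let $g$ have duration $\pi/(2\omega)$ and $C=0$. It is not blind, but $gg$ is. Hence $\log\sigma(g)=\frac12\log\sigma(gg)\in\fh$, and the lemma applies.

\medskip\noindent{\em Case 2: the group $G$ is not nilpotent.}
Consider the segments with $C=0$, and call {\em loops} those whose transition matrix is $I$. Let $\Gamma$ be the group generated by the signatures of all these segments, and $H_0$ the subgroup generated by those of the loops. For a segment $v$ with $C=0$ and a loop $w$,
\[
\sigma(v)\sigma(w)\sigma(v)^{-1}=\sigma(vw\bar v)\sigma(v\bar v)^{-1},\qquad
\sigma(v)^{-1}\sigma(w)\sigma(v)=\sigma(\bar vv)^{-1}\sigma(\bar vwv).
\]
So $H_0$ is normal in $\Gamma$, and $\sigma(\bar v)\equiv\sigma(v)^{-1}$ modulo $H_0$. Put $\langle v,w\rangle:=vw\bar v\bar w$ and
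\[
g:=\langle v_0,\langle v_1,\dots,\langle v_{r-1},v_r\rangle\dots\rangle\rangle .
\]
Since $\Gamma/H_0$ has class at most $r$, we have $\sigma(g)\in H_0$.

The inverse of the transition matrix of $g$ is the corresponding commutator of $r+1$ elements of $G$, which can be chosen freely. As $G$ is not nilpotent, we can make it non-central, hence non-scalar. Choose $x$ that is not one of its eigenvectors. Then $g$ is not blind, all loops are blind, and Lemma \ref{criterion} applies.

\medskip\noindent{\em Case 3: $G$ is nilpotent and all matrices of $\cA$ have real eigenvalues.}
The Lie algebra $\fg$ is nilpotent. Thus $\mathbb C^n$ is a direct sum of invariant subspaces $V_\lambda$, indexed by linear forms $\lambda$ on $\fg$ (the weights) that vanish on $[\fg,\fg]$. On $V_\lambda$ the matrices $A-\lambda(A)I$ are simultaneously strictly triangular \cite[Ch.~II]{Jac}. Since $\fg=\cA+[\fg,\fg]$, the weights are real and are determined by their restrictions to $\cA$. The decomposition is therefore real.

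A single weight would be zero, because traces vanish, and {\bf D1} would hold. So there are at least two weights. Also $\dim\cA\ge2$, since {\bf D2} fails. We now choose $A_1,A_2,x,c$ such that the nonzero function
\[
f(\theta):=c^\top e^{\theta_1A_1}e^{\theta_2A_2}x
\]
vanishes on an arc $\mathcal Z\subset(1,\infty)^2$ on which no nonzero polynomial vanishes identically.

Suppose first that three weights $\lambda_1,\lambda_2,\lambda_3$ are affinely independent. Take common eigenvectors $y_i\in V_{\lambda_i}$, and $A_1,A_2\in\cA$ with $(\lambda_i-\lambda_3)(A_k)=\delta_{ik}$ for $i,k\in\{1,2\}$. With $x:=y_1+y_2+y_3$ and a suitable $c$, the function $f$ is a positive multiple of $e^{\theta_1}-e^{\theta_2}+1$. On the arc $\theta_2=\log(1+e^{\theta_1})$, the difference $\theta_2-\theta_1$ is positive and exponentially small as $\theta_1\to\infty$. In a nonzero polynomial in $\theta_1$ and $\theta_2-\theta_1$, the lowest power of this difference eventually dominates, so the polynomial does not vanish on the arc.

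Suppose now that the weights lie on an affine line. They all take the same value on some nonzero $A_2\in\cA$, which is nilpotent because its trace is zero. Choose $z$ in some $V_\lambda$ with $A_2z\ne0$ and $A_2^2z=0$. Choose a common eigenvector $y$ of weight $\lambda'\ne\lambda$, and $A_1\in\cA$ with $(\lambda'-\lambda)(A_1)=1$. Let $x:=z+y$, and take $c$ with $c^\top y=-1$ and $c^\top A_2z\ne0$. Then
\[
e^{-\theta_1\lambda(A_1)}f(\theta)=P(\theta_1)+\theta_2Q(\theta_1)-e^{\theta_1}
\]
for polynomials $P$ and $Q$ with $Q(0)\ne0$. Changing the sign of $c$ on $V_\lambda$ if needed, $Q$ has a positive leading coefficient. On the arc $\theta_2=(e^{\theta_1}-P)/Q$, with $\theta_1$ large, $\theta_2$ grows exponentially. The highest power of $\theta_2$ then dominates in any nonzero polynomial, which gives the same conclusion.

For real $\vartheta>1$, let $p_A(\vartheta)$ be a pulse with transition matrix $e^{\vartheta A}$, made of two fixed smooth ramps separated by a plateau of duration $\vartheta-1$ on which the state matrix is $A$. The signature of the plateau is $\exp((\vartheta-1)U)$, where $U\in J_1$ is the evaluation at the constant value of $j^K$. Use \eqref{loops} with $\gamma(\theta):=p_{A_2}(\theta_2)p_{A_1}(\theta_1)$. The map
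\[
R(\theta):=\sigma(L(\theta))\sigma(L_0(\theta))^{-1}=\sigma(\gamma(\theta))\sigma(b_c)\sigma(\gamma(\theta))^{-1}
\]
is polynomial in $\theta$. Its values lie in the Lie group $1+J'$, where $J'\subset J_1$ is a finitely generated, hence finite-dimensional, real subalgebra.

Fix $\theta^0\in\mathcal Z$. The elements $R(\theta)R(\theta^0)^{-1}$, $\theta\in\mathcal Z$, generate an arcwise connected subgroup $H_1\subset H$. By Yamabe's theorem \cite{Yam}, an arcwise connected subgroup of a Lie group is a connected Lie subgroup. As $1+J'$ is nilpotent and simply connected, $\log H_1$ is a real linear subspace. The polynomial map $\log(R(\theta)R(\theta^0)^{-1})$ takes its values in this subspace on $\mathcal Z$, and hence everywhere. Therefore $\sigma(L(\theta))\in H$ for all $\theta\in(1,\infty)^2$. Lemma \ref{criterion} applies to $g:=L(\theta)$ for any $\theta$ with $f(\theta)\ne0$. This completes the proof of Theorem \ref{depth}. \eop

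\section{Proof of Theorem \ref{weak}}\label{proofweak}
We use a standard compactness argument, in the spirit of \cite{MES,HHS}. A {\em limit pair} of $(A,C)$ is a limit of translates $(A,C)(t_p+\cdot)$, $t_p\ge0$, the convergence of all derivatives being uniform on compact intervals. If $(A,C)$ is not u.o., there are times $t_p$ and unit vectors $x_p$ with
\[
\int_0^p|C(t_p+s)\Phi(t_p+s,t_p)x_p|^2ds\le1/p .
\]
By Ascoli's theorem, some limit pair then has a nonzero solution whose output vanishes on $[0,\infty)$.

Let $X$ be such a solution and $x:=X(0)$. Differentiating the output gives $M_K(s)X(s)=0$, with $X(s)\in Gx$. So $m_x$ vanishes identically along the limit pair. A p.e.\ inequality passes to limit pairs, and therefore {\bf C$^*$} fails. This proves the first assertion.

For the converse fix $x\ne0$, and let $\mathcal J$ be the set of values $j$ of $j^K$ such that $M_K(j)y=0$ for some $y\in Gx$. Given any $j$ and any $y\ne0$, choose a segment $(A,\tilde C)$ on $[-1,1]$ with $j^K(0)=j$. Let $X$ be its solution with $X(0)=y$. As in the counterexample of \cite{HHS}, we project orthogonally to this solution:
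\begin{equation}\label{project}
C:=\tilde C\Big(I-\frac{XX^\top}{|X|^2}\Big).
\end{equation}
Then $CX\equiv0$. If $M_K(j)y=0$, the function $\tilde CX$ has zero derivatives up to order $K$ at $0$, so that $(A,C)$ still satisfies $j^K(0)=j$.

We claim that the matrices $F(j)$, $j\in\mathcal J$, have a common unit null vector $z$. Otherwise $F(j_1)+\dots+F(j_l)>0$ for some $j_i\in\mathcal J$. For each $j_i$, \eqref{project} gives a segment that passes through $j_i$ and has a zero-output solution lying in $Gx$. Link these solutions cyclically by pulses, which act transitively on $Gx$. The resulting periodic pair has a nonzero solution with zero output. Along it, $F$ is p.e.\ because its integral over a period is positive definite. This contradicts the assumption on $F$ and proves the claim.

Next let $m_x(j)=0$. There are unit vectors $y_k\to y$, with $y_k$ proportional to an element of $Gx$ and $M_K(j)y=0$. Formula \eqref{project}, applied with $y_k$, produces elements of $\mathcal J$ that converge to $j$. By continuity $F(j)z=0$.

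Finally, let $F$ be p.e.\ along some pair, with constants $\delta,\mu$. The values of $j^K(t)$ stay in a compact set, on which the continuous function $z^\top Fz$ vanishes wherever $m_x$ does. Hence $z^\top Fz\le\mu/2+\kappa m_x$ on this set for some $\kappa>0$. The averages of $m_x$ are thus at least $\mu/(2\kappa)$, and {\bf C$^*$} holds.

For the three spaces named in the theorem, the lines through the points of $Gx$ are dense among all lines when $x=(0,\dots,0,1)^\top$. Then $m_x=\lambda_{\min}(M_K^\top M_K)$, which is a lower bound for every other $m_{x'}$. As $M_K$ is bounded, $m_x^n\le\det(M_K^\top M_K)\le\kappa'm_x$ for some $\kappa'$. By Jensen's inequality, $m_x$ is p.e.\ exactly when this determinant is. \eop

\section{Position estimation from interrupted range measurements}\label{range}
In this section $n$ is the dimension of the space in which a body moves. Its measured velocity $u(t)$ is affected by a constant bias, and its distances to known points $z_1,\dots,z_l$ are measured. Let $\bar z$ be a fixed affine combination of these points, and $\Lambda$ the matrix with rows $(\bar z-z_i)^\top$, denoted by $D(\alpha)Z^\top$ in \cite{HHS}. The LTV model of \cite{HHS} has a state $(X_1,\dots,X_5)\in\rr^n\times\rr^n\times\rr^3$ and homogeneous part
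\[
\dot X_1=X_2,\quad \dot X_2=0,\quad \dot X_3=u^\top X_1-\bar z^\top X_2+X_4,\quad \dot X_4=u^\top X_2+X_5,\quad \dot X_5=0 .
\]
Its output is $(X_3,\Lambda X_1)$. We model interruptions of the measurements by multiplying this output by a known function $\eta(t)\in[0,1]$. The functions $u$ and $\eta$ are smooth, and bounded together with each of their derivatives. Set $\Delta(t,s):=\int_t^{t+s}u$.

\begin{proposition}\label{rangeprop}
{\bf (interrupted range measurements)}\\
This system is u.o.\ if and only if there exist $\delta,\mu>0$ such that, for all $t\ge0$ and all $(e,\beta_0,\beta_1)\in\rr^{n+2}$,
\begin{equation}\label{R}
\int_0^\delta\eta^2(t+s)\Big(|\Lambda e|^2+\big(e^\top\Delta(t,s)+\beta_0+\beta_1s\big)^2\Big)ds\ \ge\ \mu\big(|e|^2+\beta_0^2+\beta_1^2\big).
\end{equation}
If the points $z_i$ lie in a hyperplane, the class of these systems, with $u$ and $\eta$ free, has depth exactly three.
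\end{proposition}
\pf
Starting from $x=(x_1,\dots,x_5)$ at time $t$, one finds $X_1=x_1+sx_2$ and
\begin{equation}\label{X3}
X_3=\Delta^\top(t,s)(x_1+sx_2)+x_3+sx_4'+\tfrac12s^2x_5,\qquad x_4':=x_4-\bar z^\top x_2 .
\end{equation}
The choice $x=(e,0,\beta_0,\beta_1,0)$ shows that \eqref{R} is necessary.

Assume that \eqref{R} holds and that the system is not u.o. Some limit pair, which also satisfies \eqref{R}, then has a solution with zero output starting from some $x\ne0$ at time $0$. For this pair the open set $\Omega:=\{s:\eta(s)\ne0\}$ meets every window of length $\delta$. The second output gives $\Lambda x_1=\Lambda x_2=0$. As in \cite{HHS}, we now exploit the factor $s$ in front of $x_2$. Dividing \eqref{X3} by $s$ gives, on $\Omega$,
\[
x_2^\top\Delta(0,s)+x_4'+\tfrac12sx_5=-\psi(s),\qquad\psi(s):=\frac{x_1^\top\Delta(0,s)+x_3}{s}.
\]
Since $u$ is bounded, $\dot\psi(s)=O(1/s)$. So $\psi$ is constant up to $O(1/T)$ on $[T,T+\delta]$. Apply \eqref{R} at $t=T$, with $e=x_2$, $\beta_1=x_5/2$ and $\beta_0=x_2^\top\Delta(0,T)+x_4'+Tx_5/2+\psi(T)$. It yields $|x_2|^2+x_5^2=O(T^{-2})$, so that $x_2=0$ and $x_5=0$. Applying \eqref{R} at $t=0$ to $(x_1,x_3,x_4)$ now gives $x=0$, a contradiction.

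The coefficients of the quadratic form in \eqref{R} are sums of iterated integrals of order at most three. The depth is therefore at most three.

If the points $z_i$ lie in a hyperplane, take $e_1\ne0$ in $\ker\Lambda$ and set $x:=(e_1,0,0,0,0)$. Use segments with $u=0$ and $\eta=0$ near their ends. Let $p_\pm$ be a move with $\int u=\pm e_1$ and $\eta=0$, and let $b$ be a pulse of $\eta$ with $u=0$. Let $w$ and $w'$ be the two words \eqref{palin}, so that $\sigma_2(w)=\sigma_2(w')$. Let $e_2,\dots,e_n$ be a basis of $e_1^\perp$. Let $g$ be a segment that executes $b$ at the displacements $0,e_2,\dots,e_n$, measures nothing else, and returns to the displacement $0$.

By \eqref{X3}, $gw$ is blind. In $gw'$ the body is measured at rest at the displacements $0,\pm e_1,e_2,\dots,e_n$. For a zero-output solution and each of these displacements $\Delta$, the polynomial \eqref{X3} in $s$ vanishes on an interval. Hence its coefficients $x_5$, $\Delta^\top x_2+x_4'$ and $\Delta^\top x_1+x_3$ are zero, and the initial state is zero. So $gw'$ is observable, and Lemma \ref{periodic} provides $2$-twins. \eop

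When $\eta\equiv1$, \eqref{R} is equivalent to the condition of Lemma 4.2 in \cite{HS}, namely that $\Lambda^\top\Lambda+\dot u\dot u^\top$ be p.e. Indeed, by the compactness argument of Section \ref{proofweak}, each of the two fails exactly when $e^\top\dot u\equiv0$ along some limit pair for some nonzero $e\in\ker\Lambda$. That lemma is thus exact and has depth one. With source points in a hyperplane, it has no exact counterpart of depth one or two once the measurements can be interrupted.

\end{document}
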